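# A Short Proof of Convergence for Weight-Balancing Fixes

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a feedforward network with homogeneous activation functions can be rescaled at each hidden unit without affecting its output. Saul (2023) gave parallel multiplicative updates for choosing the rescaling, and proved that they converge monotonically to an equivalent network of minimal $\ell_{p,q}$-norm. This paper gives a simpler proof. We observe that a rescaling multiplies the norm by a nested power mean, taken over a random edge of the network. This factor therefore lies between two ordinary power means. The upper bound shows that the updates descend, and the lower bound shows that their fixed points are optimal. The proof computes no derivatives, constructs no auxiliary function, treats all $p$ and $q$ at once, and invokes no general convergence theorem. At no extra cost, it shows that the minimizer is unique and that the exponent in the updates can be doubled.

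## 1 Introduction

Rescaling is a basic symmetry of networks with rectified linear units. If we multiply the bias and incoming weights of a hidden unit by a positive number, and divide its outgoing weights by the same number, then the network computes the same function as before. One way to remove this freedom is to select the rescaling that minimizes

$$\|\mathbf W\|=\|\mathbf W\|_{p,q}=\bigg(\sum_i\Big(\sum_j|W_{ij}|^p\Big)^{q/p}\bigg)^{1/q}, \tag{1}$$

where $W_{ij}$ is the weight from unit $j$ to unit $i$. Stock et al. (2019) solved this problem for layered networks with $p=q$, updating one layer at a time. Saul (2023) solved it for general feedforward networks and all $p,q\ge1$, updating every hidden unit at once. Our subject is the convergence theorem for these parallel updates, Theorem 2.1 of that paper. (All numbering refers to its anonymous review version.)

The original proof is the only one we know for general $p$ and $q$. It shows that fixed points are optimal by computing a gradient and proving convexity in logarithmic coordinates. It obtains descent by constructing and minimizing an auxiliary function, with separate derivations for $p\le q$ and $p\ge q$. It then bounds the iterates and applies a theorem of Meyer (1976).

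Here both optimality and descent come from the fact that power means increase with their order. Each takes one line of inequalities and a check of strictness. Strictness leaves the iterates only one possible limit point, so Meyer's theorem is not needed.

Section 2 states and proves the theorem, and identifies the ideas taken from earlier work. Section 3 discusses the size of the exponent.

## 2 Minimum-norm gauge fixing

Sections 2.1 and 2.2 give the setting and the theorem. Section 2.3 derives the two-sided bound and applies it to fixed points. Section 2.4 reviews the case $p=q$, and section 2.5 completes the proof.

### 2.1 Preliminaries

A network has units $1,\dots,n$, a strictly lower triangular weight matrix $\mathbf W\in\mathbb R^{n\times n}$, and biases $\mathbf b\in\mathbb R^n$. The units in a nonempty set $\mathcal H$ are *hidden*, and we call the others (inputs and outputs) *visible*. There is an *edge* $j\to i$ when $W_{ij}\neq0$, in which case $j<i$.

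As in Saul (2023, section 2.1), we assume throughout that *every hidden unit has an incoming edge and an outgoing edge*. Without this assumption, the rescaling factors below would be zero or undefined.

The rescalings form a group under entrywise multiplication,

$$\mathcal A=\{\mathbf a\in(0,\infty)^n : a_i=1\text{ for all } i\notin\mathcal H\},$$

and they act on networks by

$$W^{\mathbf a}_{ij}=W_{ij}\,a_i/a_j,\qquad b^{\mathbf a}_i=b_i\,a_i. \tag{2}$$

Networks related in this way are *equivalent*. Equivalent networks have the same edges.

Our main tool is the power mean inequality (Hardy et al., 1952): if $X$ is a positive random variable with finitely many values, then its *power mean* $(\mathbb E X^k)^{1/k}$ is nondecreasing in the *order* $k>0$. For orders $k<l$, this is Jensen's inequality for the convex function $x^{l/k}$.

### 2.2 Multiplicative updates

The updates are built from the quantities

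$$\rho_i=\Big(\sum_j|W_{ij}|^p\Big)^{q/p},\qquad \pi_{ij}=\frac{|W_{ij}|^p}{\sum_k|W_{ik}|^p},$$

where we put $\pi_{ij}=0$ if row $i$ vanishes. Define the *imbalance* $\mathbf u=\mathbf u(\mathbf W)\in\mathcal A$ by

$$u_i=\frac{\sum_j\rho_j\pi_{ji}}{\rho_i}\quad\text{for } i\in\mathcal H,\qquad u_i=1\quad\text{otherwise}. \tag{3}$$

We call $\mathbf W$ *balanced* if $\mathbf u=\mathbf 1$. For an exponent $\gamma>0$, one update is

$$(\mathbf W,\mathbf b)\leftarrow(\mathbf W^{\mathbf a},\mathbf b^{\mathbf a})\qquad\text{with}\qquad a_i=u_i^{\gamma}. \tag{4}$$

**Theorem 2.1 (Convergence).** *Let $p,q\in(0,\infty)$ and $0<\gamma\le\frac1{2\max(p,q)}$. From any initial network $(\mathbf W_0,\mathbf b_0)$, the iterates $(\mathbf W_t,\mathbf b_t)$ of eq. (4) converge to the unique equivalent network of minimal $\ell_{p,q}$-norm. Moreover $\|\mathbf W_{t+1}\|\le\|\mathbf W_t\|$ for all $t$, with equality only if $(\mathbf W_t,\mathbf b_t)$ is already this minimizer.*

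Saul's Algorithm 1 and Theorem 2.1 are the case $p,q\ge1$ and $\gamma=\frac1{4\max(p,q)}$. The proof is completed in section 2.5.

### 2.3 Analysis of fixed points

Given $\mathbf W$, draw a random edge $J\to I$ according to

$$\mathbb P(I=i,\,J=j)=\frac{\rho_i\pi_{ij}}{\sum_k\rho_k}.$$

Every edge has positive probability. Eq. (3) says that $\mathbb P(J=i)=u_i\,\mathbb P(I=i)$ at each hidden unit $i$. Hence

$$\mathbb E[f_J]=\mathbb E[u_If_I]\qquad\text{for every }\mathbf f\in\mathbb R^n\text{ that vanishes at the visible units.} \tag{5}$$

The same random edge controls the effect of any rescaling on the norm.

**Lemma 2.2 (Two-Sided Bound).** *Let $\mathbf a\in\mathcal A$ and $X=a_I/a_J$. If $0<s\le\min(p,q)$ and $r\ge\max(p,q)$, then*

$$\boxed{\;(\mathbb E X^s)^{1/s}\;\le\;\frac{\|\mathbf W^{\mathbf a}\|}{\|\mathbf W\|}\;\le\;(\mathbb E X^r)^{1/r}.\;} \tag{6}$$

*Proof.* The rescaling multiplies $\rho_i$ by $\big(\sum_j\pi_{ij}(a_i/a_j)^p\big)^{q/p}$. Since $\|\mathbf W\|^q=\sum_i\rho_i$, we obtain

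$$\frac{\|\mathbf W^{\mathbf a}\|}{\|\mathbf W\|}=(\mathbb E\,Y^q)^{1/q},\qquad\text{where}\quad Y=\big(\mathbb E[X^p\mid I]\big)^{1/p}.$$

This is a power mean of order $q$ of power means of order $p$. Keep the law of $(I,J)$ fixed. Raising both orders to $r$ cannot decrease the value, and it gives $(\mathbb E\,\mathbb E[X^r\mid I])^{1/r}=(\mathbb EX^r)^{1/r}$. Lowering both orders to $s$ gives the other bound. ∎

A balanced network is fixed by the update. The lower bound shows that it is also strictly optimal.

**Lemma 2.3 (Strict Optimality).** *If $\mathbf W$ is balanced, then $\|\mathbf W^{\mathbf a}\|>\|\mathbf W\|$ for every $\mathbf a\in\mathcal A$ other than $\mathbf 1$.*

*Proof.* Let $s=\min(p,q)$. From eq. (6) and the inequality $x\ge1+\log x$,

$$\bigg(\frac{\|\mathbf W^{\mathbf a}\|}{\|\mathbf W\|}\bigg)^{s}\;\ge\;\mathbb E\big[(a_I/a_J)^s\big]\;\ge\;1+s\,\mathbb E[\log a_I-\log a_J]\;=\;1. \tag{7}$$

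The equality is eq. (5) with $\mathbf u=\mathbf 1$ and $f_i=\log a_i$. Now let $i$ be the first unit with $a_i\ne1$. It is hidden, so it has an incoming edge $j\to i$, and $a_j=1$ because $j<i$. On this edge $a_i/a_j\neq1$, so the second inequality is strict. ∎

### 2.4 Relation to previous work

When $p=q$, the problem is a form of matrix balancing for the entries $|W_{ij}|^p$, with the visible units held fixed. The optimality of balanced matrices is then classical (Osborne, 1960; Eaves et al., 1985), and eq. (7) is the weak duality argument of geometric programming (Duffin et al., 1967). It is also standard in that setting to normalize the matrix and compare its two marginals (Altschuler & Parrilo, 2020).

For networks with $p=q$, Stock et al. (2019) proved uniqueness of the minimizer, and they derived the convergence of their layerwise updates from a theorem on coordinate descent. Leroy et al. (2026) treat $p=q=2$ on general acyclic graphs, with arbitrary prescribed imbalances. They use strict convexity and coercivity, and they update independent sets of units.

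The closest precedent for our descent step, apart from Saul (2023), is Fercoq (2012, Theorem 3.9). He showed that Tomlin's fully parallel balancing iteration never increases the sum of the matrix entries. The cancellation in eq. (8) below is essentially his, although his proof of convergence for that iteration uses nonlinear Perron–Frobenius theory.

Our contribution is to reduce the mixed norm to these short $p=q$ arguments through Lemma 2.2. The upper bound of that lemma for $p\le q=r$ is the Jensen step in Saul's eq. (22). We also keep his quantities $\rho_i$ and $\pi_{ij}$, his use of the arithmetic–geometric mean inequality, and his bound along paths, a version of which appears in Stock et al. (2019). The closing argument on limit points is the usual one for descent methods (Zangwill, 1969), and we give it in full.

### 2.5 Proof of convergence

The upper bound in eq. (6) shows that every unbalanced network is improved by the update.

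**Lemma 2.4 (Strict Descent).** *Let $0<\gamma\le\frac1{2\max(p,q)}$. If $\mathbf W$ is not balanced and $a_i=u_i^\gamma$, then $\|\mathbf W^{\mathbf a}\|<\|\mathbf W\|$.*

*Proof.* Let $r=\frac1{2\gamma}$, so that $r\ge\max(p,q)$. From eq. (6) and the inequality $\sqrt{xy}\le\frac12(x+y)$,

$$\bigg(\frac{\|\mathbf W^{\mathbf a}\|}{\|\mathbf W\|}\bigg)^{r}\;\le\;\mathbb E\sqrt{u_I/u_J}\;\le\;\tfrac12\,\mathbb E\big[u_I+1/u_J\big]\;=\;1. \tag{8}$$

The equality is eq. (5) with $f_i=1/u_i-1$, which reads $\mathbb E[1/u_J-1]=\mathbb E[1-u_I]$. As before, the first unit $i$ with $u_i\ne1$ has an incoming edge $j\to i$ with $u_j=1$. On this edge $u_i\ne1/u_j$, so the second inequality is strict. ∎

*Proof of Theorem 2.1.* By Lemma 2.4, each update strictly lowers the norm unless the network is balanced. A balanced network is left unchanged, and by Lemma 2.3 it is the unique minimizer. This proves the claim of monotonicity.

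Write $(\mathbf W_t,\mathbf b_t)=(\mathbf W_0^{\mathbf c_t},\mathbf b_0^{\mathbf c_t})$, where $\mathbf c_t\in\mathcal A$ is the product of the first $t$ rescalings. Let $K\ge1$ be $\|\mathbf W_0\|$ divided by the smallest magnitude of a nonzero entry of $\mathbf W_0$. Every entry of $\mathbf W_t$ has magnitude at most $\|\mathbf W_t\|\le\|\mathbf W_0\|$, so $c_{t,i}\le Kc_{t,j}$ on every edge $j\to i$. From any hidden unit $i$, following edges backward leads in fewer than $n$ steps to a visible unit, whose factor is $1$. Thus $c_{t,i}\le K^n$. Following edges forward gives $c_{t,i}\ge K^{-n}$ in the same way. Hence the $\mathbf c_t$ lie in a compact subset of $\mathcal A$.

Let $\mathbf c\in\mathcal A$ be the limit of any convergent subsequence $\mathbf c_{t_k}$. The update is continuous on matrices with a given set of edges, so $\mathbf W_{t_k}$ tends to $\mathbf W_0^{\mathbf c}$ and $\mathbf W_{t_k+1}$ tends to the update of $\mathbf W_0^{\mathbf c}$. These two limits have the same norm, because the monotone sequence $\|\mathbf W_t\|$ converges. By Lemma 2.4, $\mathbf W_0^{\mathbf c}$ is balanced. By Lemma 2.3, $\mathbf c$ is then the unique minimizer of $\mathbf a\mapsto\|\mathbf W_0^{\mathbf a}\|$ on $\mathcal A$.

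A sequence in a compact set with only one limit point converges. Therefore $\mathbf c_t\to\mathbf c$, and $(\mathbf W_t,\mathbf b_t)\to(\mathbf W_0^{\mathbf c},\mathbf b_0^{\mathbf c})$. ∎

In particular, the factors $a_i=c_{t+1,i}/c_{t,i}$ tend to $1$. The stopping rule $\max_i|a_i-1|<\delta$ of Saul's algorithm is therefore met after finitely many updates for every $\delta>0$.

## 3 Discussion

We have derived both halves of the convergence theorem, descent and optimality, from one comparison of power means. The comparison also explains why $\max(p,q)$ appears in the updates: it is the smallest order to which both of the nested means can be raised.

Saul (2023, section 2.4) describes the exponent $\frac1{4p}$ for $p=q$, half that of Stock et al. (2019), as the cost of updating all units in parallel. Theorem 2.1 shows that the halving is not needed for monotone convergence.

For $p\le q$, no exponent larger than ours works in all networks. To see this, take a chain of $m$ edges, and let $\mathbf y$ list the logarithms of the magnitudes of its weights. Eq. (4) becomes $\mathbf y\leftarrow\mathbf y-\gamma q\,\mathbf L\mathbf y$, where $\mathbf L$ is the Laplacian of a path on $m$ vertices. The vector of alternating signs has Rayleigh quotient $4(m-1)/m$, so $\mathbf L$ has an eigenvalue at least this large. If $\gamma>\frac1{2q}$ and $m$ is large, the update thus has an eigenvalue below $-1$, and it diverges from a corresponding eigenvector. We have not determined the largest admissible exponent when $p>q$.
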